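\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\inst}{\mathrm{inst}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LIN}{\mathrm{LIN}}
\allowdisplaybreaks

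\title{Stable Summaries of Linear Voters: One Linear Model Is Near-Optimal on Gaussian-Like Dilemmas of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that makes ethical decisions by voting needs a summary of its electorate that can be consulted in real time. We ask how much accuracy is lost when the summary is a single linear model. Suppose that voters follow linear random utility models, that the voting rule is anonymous and neutral, and that a dilemma consists of $m$ alternatives drawn independently from a Gaussian distribution or, more generally, a log-concave distribution with condition number $\kappa$. We prove that some linear model mispredicts the winner at most $C(\kappa,m)$ times as often as the best ranking of the alternatives, however complex that ranking is. The constant, which is not explicit, does not depend on the number of features, the electorate, or the rule. For monotonic rules, the linear model can be taken to be a weighted average of the voters. It follows that a mixture of models can gain more than a constant factor only by giving up stability, and that a vote that violates stability with probability $\sigma$ is within $C(\kappa,m)\sqrt{\sigma}$ of a linear rule. We also show that averaging over the winners of simulated elections finds a summary that is optimal up to a further logarithmic factor and sampling error.
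\end{abstract}

\section{Introduction}\label{sec:intro}

When a machine must choose between harms and no accepted principle tells it what to do, one option is to put the question to a vote. Noothigattu et al.~\cite{NGAD} turned this idea into a working system. They learn a linear random utility model for each of $1.3$ million people, \emph{summarize} these models by averaging their parameters, and let the summary decide at runtime. The resulting choices are \emph{stable}: removing options that were not chosen leaves the decision unchanged.

Summarization is the step at which the system can part ways with the electorate. A vote among many linear voters is a highly nonlinear function of the alternatives, and it need not be consistent with any ranking of them. Even so, the single linear model reproduced the Borda winner of the learned electorate in $95\%$ to $98\%$ of the reported test instances. Noothigattu et al.\ close by proposing richer summaries, such as mixtures, and asking whether their extra accuracy would be computationally expensive. Behind this lies a more basic question. How much accuracy can \emph{any} richer summary gain, if its choices are to remain stable?

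We show that, for a natural class of random dilemmas, it can reduce the error by at most a constant factor. Assume that voters are linear, that the voting rule is anonymous and neutral, and that the $m$ alternatives in a dilemma are independent draws from a log-concave distribution with condition number $\kappa$. Every nondegenerate Gaussian qualifies, with $\kappa=1$. The error of a summary is the probability that it picks a different alternative than the vote. A stable summary maximizes a fixed ranking, so let $\OPT$ be the least error of any ranking, and let $\LIN$ be the least error of a linear one. Our results are as follows, where $C$ depends only on $\kappa$ and $m$.

\begin{enumerate}
\item[I] \emph{Linearity:} $\LIN\le C\cdot\OPT$. No nonlinear utility model, of any size, improves on the best linear model by more than this factor.
\item[II] \emph{Averaging:} If the voting rule is monotonic, such a bound is attained by a weighted average of the voters' own parameters.
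\item[III] \emph{Stability:} If any decision procedure has error $\varepsilon$, and violates stability with probability $\sigma$ in a random test, then $\LIN\le C(\varepsilon+\sqrt\sigma)$. For $m=2$ the square root cannot be improved.
\item[IV] \emph{Computation:} Given the distribution of alternatives and the winners of $\ell$ simulated elections, a simple average yields a linear summary with expected error at most $C\big(\OPT\sqrt{\log(3/\OPT)}+\sqrt{d/\ell}\big)$, where $d$ is the number of features.
\end{enumerate}

Nothing is assumed about how the voters' parameters are distributed, and the electorate may be arbitrarily polarized. Result~I uses only one property of the vote: adding the same feature vector to all alternatives does not change the winner. It is classical that an ordering with this invariance is essentially linear, and this fact underlies well-known characterizations of utilitarianism. A vote, however, is at best close to an ordering. Result~I says that the classical fact survives with a loss that is proportional to the error and independent of the dimension.

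In Section~\ref{sec:summ} we prove Results~I--III, and derive a quantitative characterization of utilitarianism. The proof of Result~I has two parts. The first shows that a ranking with small error has approximately parallel level sets. The second examines dilemmas in which the best linear summary is nearly tied, and shows that if a nonlinear ranking did much better on them, then a slight tilt of the linear summary would do so too. Section~\ref{sec:alg} presents the algorithm. In Section~\ref{sec:disc} we show that the constant must depend on $m$, and that some assumption on the distribution is needed.

\section{Related Work}

The approach of Noothigattu et al.~\cite{NGAD} is now known as virtual democracy. Their theory explains how to aggregate a summary once it is given, while the agreement between the summary and the vote is evaluated by experiment. Kahng et al.~\cite{KLNPP} ask which voting rules tolerate errors in the learned preferences, and Ge et al.~\cite{GHKV} ask how a population of linear voters can be learned from few comparisons. Feffer et al.~\cite{FHL} show that averaging parameters can treat groups unfairly, and Ge et al.~\cite{GHMP} show that standard ways of fitting a linear reward violate basic axioms. Halpern et al.~\cite{HMPS} replace the single reward by a small ensemble, and Dong et al.~\cite{DYP} study a tradeoff between representation and rationalizability in reward learning. We are not aware of an earlier constant-factor comparison between the best linear summary and the best unrestricted ranking.

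Exact characterizations of utilitarian orderings through translation invariance go back to Blackwell and Girshick~\cite{BG}, Milnor~\cite{Mil}, and d'Aspremont and Gevers~\cite{DG}. Recent approximate representation theorems~\cite{CE,Util} assume that every violation of an axiom is small in size. In our setting violations are rare, but may be arbitrarily large. This is the viewpoint of the quantitative Arrow theorems of Kalai~\cite{Kal} and Mossel~\cite{Mos}, and of linearity testing~\cite{BLR}.

The closest mathematical results concern Gaussian noise stability. For pairwise decisions between Gaussian alternatives, Kalai's calculation expresses the probability of a cycle through noise stability at correlation $1/2$, which halfspaces maximize by Borell's theorem~\cite{Bor}. Dimension-free robust versions of that theorem are due to Mossel and Neeman~\cite{MN} and Eldan~\cite{Eld}; see~\cite{Sym} for a recent sharpening. Eldan's estimate already gives the Gaussian case of our Corollary~\ref{cor:cyc} up to a logarithm, and we claim no novelty for that special case. But cycles have probability at most $3\,\OPT$, and inserting this bound into even an optimal estimate yields only $\LIN=O(\sqrt{\OPT})$. That route is also specific to pairs and to the Gaussian distribution. Our proof does not use Borell's theorem.

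Several of our tools have precedents. Lemma~\ref{lem:score} extends to larger menus the principle that sorting a tournament by wins is a constant-factor approximation~\cite{CFR}. Lemma~\ref{lem:inst} does the same for the relation between cyclic triangles and distance to transitivity~\cite{FS}. Moving a derivative onto the density and then applying a Poincar\'e inequality is a device of Johnson and Barron~\cite{JB}. The estimator in Section~\ref{sec:alg} is an average derivative in the sense of Stoker~\cite{Sto}.

\section{Preliminaries}\label{sec:prelim}

Alternatives are vectors in $\R^d$, and a \emph{menu} is a finite tuple of distinct alternatives. All functions are assumed to be Borel measurable.

A \emph{linear voter} with parameter $\beta\in\R^d$ ranks a menu by the utilities $\beta\cdot x+\text{noise}$, breaking ties uniformly at random. The noise terms are i.i.d.\ across alternatives. Their law may depend on the voter, and may be a point mass. Gaussian noise gives the Thurstone--Mosteller (TM) permutation process of~\cite{NGAD}, and Gumbel noise gives the Plackett--Luce (PL) process. The \emph{profile} of an electorate $\beta_1,\dots,\beta_N$ on a menu is the average of the voters' distributions over rankings. We assume that some $\beta_i$ is nonzero.

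An \emph{anonymous social choice correspondence (SCC)} maps each profile to a nonempty set of winners. It is \emph{neutral} if it commutes with every bijective renaming of the alternatives. As in~\cite{NGAD}, it is \emph{monotonic} if pushing a winner upwards in the rankings keeps it a winner and creates no new winners.

A \emph{decision rule} $c$ assigns to each menu $\xx$ a probability vector $(c_i(\xx))_i$, in a way that commutes with reordering the menu. It is \emph{translation invariant} if $c(x_1+w,x_2+w,\dots)=c(x_1,x_2,\dots)$ for all $w$. The \emph{vote} of an electorate under an SCC is the decision rule that selects a uniformly random winner. A common translation changes no linear voter's distribution over rankings. Hence the vote of linear voters under a neutral SCC is translation invariant.

Fix $m\ge2$ and a distribution $D$ on $\R^d$. Let $\XX=(X_1,\dots,X_m)$ consist of independent draws from $D$, write $\XX'=(X_2,\dots,X_m)$, and let $X$ denote a single draw. For $u:\R^d\to\R$, let $\tp_u(\xx)$ be the index of the unique maximizer of $u$ in $\xx$. If the maximizer is not unique, set $\tp_u(\xx)=\bot$ and $c_\bot=0$. We identify a vector $\beta$ with the function $x\mapsto\beta\cdot x$. Given a decision rule $c$, define
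\[
\err(u)=\E\big[1-c_{\tp_u(\XX)}(\XX)\big],\qquad \OPT=\inf_u\err(u),\qquad \LIN=\inf_{\beta\ne0}\err(\beta).
\]

The stability property of~\cite{NGAD} is Arrow's choice axiom, which holds exactly when choices maximize a total preorder~\cite{Arr}. Their aggregation theorem for swap-dominance compatible processes likewise selects a maximum of a total preorder. So $\OPT$ is a lower bound on the error of all such summaries.\footnote{A Borel total preorder is represented, on almost every pair, by $u(x)=D\{y:y\preceq x\}$. For atomless $D$, breaking ties uniformly at random does not lower the infimum. Indeed, it is the limit of cutting each indifference class into many small pieces and ordering the pieces at random.}

\begin{definition}
A distribution $D$ is \emph{$\kappa$-regular}, or log-concave with condition number $\kappa$, if in some affine coordinates it has a density $e^{-V}$ with $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa I$.
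\end{definition}

Affine changes of coordinates preserve $\OPT$, $\LIN$, and translation invariance, so we always work in coordinates of this kind. Throughout, $C$ is a positive constant that depends only on $\kappa$ and $m$, and may change from line to line.

Call $u$ \emph{uniform} if $u(X)$ is uniformly distributed on $[0,1]$. Any $u$ can be refined to a uniform one without increasing its error: break its ties by the first coordinate, and replace each point by its quantile in the resulting order.

Once a unit vector $\ee$ is chosen, we write $x=(t,y)$, where $t$ is the coordinate along $\ee$ and $y\in\ee^\perp$. Let $p=e^{-W}$ and $F$ be the density and distribution function of $t$, with the origin placed so that $p$ is maximal at $0$. Let $D_t$ be the conditional law of $y$ given $t$. The $\gap$ of a menu is the difference between its two largest $t$-coordinates. The following standard facts are verified in Appendix~\ref{app}.

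\begin{lemma}\label{lem:facts}
Let $D$ be $\kappa$-regular and let $\ee$ be a unit vector.
\begin{enumerate}
\item[(a)] For $L$-Lipschitz $g$, we have $\mathrm{Var}\,g\le\E|\nabla g|^2$ (Poincar\'e), $\E|g-\mathrm{med}\,g|\le2\E|\nabla g|$ (Cheeger), and $\E e^{g-\E g}\le e^{L^2/2}$. The $1$-neighborhood of a set of measure $a$ has measure at least $\Phi(\Phi^{-1}(a)+1)$, where $\Phi$ is the standard normal distribution function.
\item[(b)] $\E\nabla V=0$ and $\E[\nabla V\nabla V^\intercal]\preceq\kappa I$. Hence $|\E[g\nabla V]|\le\sqrt\kappa\|g\|_2$ for all $g\in L^2(D)$. For bounded Lipschitz $g$, we have $\E\nabla g=\E[g\nabla V]$.
\item[(c)] The function $\Lambda_w(x)=e^{V(x)-V(x+w)}$ satisfies $\E\Lambda_w=1$ and $\E\Lambda_w^2\le e^{\kappa|w|^2}$.
\item[(d)] $1\le W''\le\kappa$, and $(2\pi)^{-1/2}e^{-\kappa t^2/2}\le p(t)\le\sqrt\kappa\,e^{-t^2/2}$. Each $D_t$ is $\kappa$-regular in the coordinates $y$, and $\|dD_t/dD_{t'}\|_{L^2(D_{t'})}\le e^{\kappa^2(t-t')^2}$.
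\item[(e)] Given $t$, the variable $w\cdot\nabla V(X)$ has mean $(w\cdot\ee)W'(t)$ and variance at most $\kappa^2|w|^2$.
\item[(f)] For all $\beta\in\R^d$ and $r>0$,
\[
P(\tp_\beta\ne\tp_\ee)\le C|\beta-\ee|,\qquad P(\tp_\beta\ne\tp_\ee,\ \gap>r)\le C|\beta-\ee|^2/r.
\]
\end{enumerate}
\end{lemma}

By (f), the error is continuous on the unit sphere, so $\LIN$ is attained.

\section{Summarization of Permutation Processes}\label{sec:summ}

\subsection{Linear Summaries}

We first state the result in the language of voting.

\begin{theorem}\label{thm:main}
For every $\kappa\ge1$ and $m\ge2$ there is a constant $C$ with the following property. Let $D$ be a $\kappa$-regular distribution in any dimension, and let $c$ be the vote of any electorate of linear voters under an anonymous and neutral SCC. Then there is a vector $\beta\neq0$ such that
\[
\err(\beta)\le C\cdot\err(u)\qquad\text{for every }u:\R^d\to\R.
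\]
If the SCC is also monotonic, then $\beta$ can be taken to be a convex combination of $\beta_1,\dots,\beta_N$.
\end{theorem}

The theorem covers the TM and PL processes, and rules such as plurality, Borda count, and Copeland. Its first part is a special case of the following statement, in which voters do not appear.

\begin{theorem}\label{thm:general}
If $D$ is $\kappa$-regular and $c$ is a translation-invariant decision rule, then $\LIN\le C(\kappa,m)\cdot\OPT$.
\end{theorem}

We prove Theorem~\ref{thm:general} through a series of lemmas, and return to Theorem~\ref{thm:main} at the end of the subsection.

\medskip\noindent\textbf{Scores.}
For a bounded translation-invariant function $\varphi$ of $m$ alternatives, real or complex, let $S\varphi(x)=\E\varphi(x,\XX')$. Moving $x$ by $w$ has the same effect as moving all of $\XX'$ by $-w$. Therefore
\begin{equation}\label{eq:shift}
S\varphi(x+w)=\E\Big[\varphi(x,\XX')\prod_{j\ge2}\Lambda_w(X_j)\Big].
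\end{equation}
Differentiating under the integral shows that $S\varphi$ is $C^1$, with
\begin{equation}\label{eq:grad}
\nabla S\varphi(x)=-\E[\varphi(x,\XX')H],\qquad H=\sum_{j\ge2}\nabla V(X_j).
\end{equation}
The summands of $H$ are independent and centered, so Lemma~\ref{lem:facts}(b) gives
\begin{equation}\label{eq:bessel}
|\E[g(\XX')H]|\le\sqrt{m\kappa}\,\|g\|_2\qquad\text{for all square-integrable }g.
\end{equation}
The \emph{score} $s=Sc_1$ is the probability that an alternative wins against random rivals. It satisfies $|\nabla s|\le\sqrt{m\kappa}$, however irregular $c$ is. It is also nearly optimal as a ranking.

\begin{lemma}\label{lem:score}
Let $u$ be uniform, let $v=u^{m-1}$, and let $r$ be a function with $r\ge|s-v|$. Define the events
\[
J_i=\Big\{\big|v(X_i)-\max_{j\ne i}v(X_j)\big|\le2r(X_i)\Big\}.
\]
Then $P(J_i\mid X_i)\le4r(X_i)$, and almost surely $\tp_s\ne\tp_u$ implies that some $J_i$ occurs. Consequently, $\err(s)\le9\,\OPT$.
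\end{lemma}

\begin{proof}
The variable $\max_{j\ne i}v(X_j)$ is uniform on $[0,1]$ and independent of $X_i$, which gives the first claim. Suppose that $\tp_u=i\ne\tp_s$. Then $s(X_j)\ge s(X_i)$ for some $j\ne i$, and so $0\le v(X_i)-v(X_j)\le r(X_i)+r(X_j)$. If $r(X_i)\ge r(X_j)$ then $J_i$ occurs, and otherwise $J_j$ does.

By symmetry, $\E|s-v|\le\E|c_1-\ind[\tp_u=1]|=2\,\err(u)/m$. Taking $r=|s-v|$ gives $\err(s)\le\err(u)+4m\E r\le9\,\err(u)$.
\end{proof}

We will prove Theorem~\ref{thm:general} by contradiction, using a sequence of instances with the same $\kappa$ and $m$. The dimension, the distribution, the decision rule, and all objects built from them may vary along the sequence, whose index we suppress. Limits and tightness refer to this sequence, and $o_P(1)$ denotes a term that tends to zero in probability. The next lemma lets us replace conditional laws by a product measure.

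\begin{lemma}\label{lem:transfer}
Fix an open subset $O$ of a Euclidean space, and an integer $l$. Consider sequences of laws of $(\tau,y_1,\dots,y_l)$ of the following form. The density of $\tau$ lies between two fixed positive, continuous, integrable functions on $O$. Given $\tau$, the $y_j$ are independent with laws $D_{t_j(\tau)}$, where the $t_j$ are fixed linear forms, possibly zero. If a sequence of events has vanishing probability under one such sequence of laws, then it does under every other.
\end{lemma}

\begin{proof}
Restrict $\tau$ to a compact subset of $O$, at an arbitrarily small cost in probability. There the likelihood ratio of the two laws is bounded in $L^2$, by Lemma~\ref{lem:facts}(d). Now apply the Cauchy--Schwarz inequality.
\end{proof}

In particular, both tightness and convergence in probability transfer between such laws.

\medskip\noindent\textbf{Accurate rankings are roughly linear.}
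We begin with a qualitative form of the theorem. The idea is that the gradient of the score depends, approximately, only on the value of the score. The symmetry of second derivatives then prevents the gradient from turning.

\begin{lemma}\label{lem:global}
If $\OPT\to0$ along a sequence of instances of Theorem~\ref{thm:general}, then $\LIN\to0$ along a subsequence.
\end{lemma}

\begin{proof}
Choose uniform functions $u$ with $\err(u)\to0$, so that $c_1-\ind[\tp_u=1]\to0$ in $L^2$. Define
\[
G(q)=-\E\big[\ind[u(X)<q]\,\nabla V(X)\big],\qquad q\in[0,1].
\]
Replace $c_1$ by $\ind[\tp_u=1]$ in the definition of $s$ and on the right-hand side of \eqref{eq:grad}. By \eqref{eq:bessel}, we obtain
\begin{equation}\label{eq:sG}
s=u^{m-1}+o(1),\qquad\nabla s=(m-1)u^{m-2}G(u)+o(1)\qquad\text{in }L^2(D).
\end{equation}
By Lemma~\ref{lem:facts}(b), $|G(q)-G(q')|\le\sqrt{\kappa|q-q'|}$, and $G(0)=0$. For a vector $a$, the function $G_a=a\cdot G$ is absolutely continuous. Its derivative is $G_a'(q)=-\E[\partial_aV\mid u=q]$, which has norm at most $\sqrt\kappa|a|$ in $L^2[0,1]$.

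Fix a continuous function $\alpha$ with compact support in $(0,1)$. Let $A(q)=\int_0^q\alpha$ and $g=A(s^{1/(m-1)})$. Then $g$ is a fixed $C^1$ function of $s\in[0,1]$, so \eqref{eq:sG} yields
\begin{equation}\label{eq:g}
g=A(u)+o(1),\qquad\nabla g=\alpha(u)G(u)+o(1)\qquad\text{in }L^2(D).
\end{equation}

\emph{The curve $G$ stays away from zero.} Fix $q\in(0,1)$, and take $\alpha\ge0$ with integral $1$ and support in $[q-\eta,q+\eta]$. Then $A(u)=0$ with probability at least $q-\eta$, and $A(u)=1$ with probability at least $1-q-\eta$. Cheeger's inequality for $g$ gives
\[
\min(q,1-q)-\eta\le2|G(q)|+2\sqrt{\kappa\eta}+o(1).
\]
Since $\eta$ is arbitrary, $\liminf|G(q)|\ge\min(q,1-q)/2$.

\emph{The curve $G$ does not turn.} For any vectors $a,b$ we have $\E[\partial_ag\,\partial_bV]=\E[\partial_bg\,\partial_aV]$, because both sides equal $\int g\,\partial_a\partial_be^{-V}$. If $a$ and $b$ are bounded along the sequence, then \eqref{eq:g} and Lemma~\ref{lem:facts}(b) turn this identity into
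\begin{equation}\label{eq:wronski}
\int_0^1\alpha\,(G_aG_b'-G_bG_a')\,dq\to0.
\end{equation}
By the Arzel\`a--Ascoli theorem, pass to a subsequence on which $G(q)\cdot G(r)$ converges uniformly to a kernel $K(q,r)$. Write $K_r=K(\cdot,r)$. For $a=G(r)$, the functions $G_a$ converge uniformly to $K_r$, and their derivatives are bounded in $L^2$. So $K_r$ is absolutely continuous and $G_a'\to K_r'$ weakly. Taking $a=G(r)$ and $b=G(r')$ in \eqref{eq:wronski}, we conclude that for all $r,r'$,
\[
K_rK_{r'}'=K_{r'}K_r'\quad\text{almost everywhere.}
\]
Fix $r\in(0,1)$. Since $K(r,r)>0$, there is an open interval around $r$ on which $K_r>0$. On this interval $K_{r'}/K_r$ is constant, for every $r'$. For $q$ in the interval, take $r'=q$ and compare the values at $q$ and $r$. This gives $K(q,r)=\sqrt{K(q,q)K(r,r)}$.

The limiting distance between $G(q)/|G(q)|$ and $G(r)/|G(r)|$ is therefore a pseudometric on $(0,1)$ that vanishes locally. By connectedness, it vanishes identically. Put $\ee=G(1/2)/|G(1/2)|$. Then $G(q)-|G(q)|\ee\to0$ for every $q\in(0,1)$. By \eqref{eq:sG} and bounded convergence, in the coordinates $(t,y)$ given by $\ee$,
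\begin{equation}\label{eq:flat}
|\nabla_ys|\to0\quad\text{and}\quad(\partial_ts)_-\to0\qquad\text{in }L^2(D),
\end{equation}
where $(\cdot)_-$ denotes the negative part.

\emph{The ranking is close to $\ee$.} Since $\nabla s$ is bounded, Lemma~\ref{lem:transfer} shows that \eqref{eq:flat} also holds under $\mathcal N(0,1)\otimes D_0$. Let $s_0(t)=\int s(t,y)\,dD_0(y)$. The Poincar\'e inequality for $D_0$ gives $s=s_0(t)+o_P(1)$ under the product measure, and hence under $D$. Thus $u^{m-1}=s_0(t)+o_P(1)$ under $D$. Moreover, $\int_{-R}^R(s_0')_-\to0$ for every $R$. It follows that for every $\eta>0$,
\[
P\big(t_1<t_2,\ u(X_1)^{m-1}>u(X_2)^{m-1}+\eta\big)\to0.
\]
The variables $u(X_1)$ and $u(X_2)$ are independent and uniform, so we may let $\eta\to0$ and obtain $P(t_1<t_2,\ u(X_1)>u(X_2))\to0$. Hence $P(\tp_u\ne\tp_\ee)\to0$, and $\err(\ee)\to0$.
\end{proof}

\medskip\noindent\textbf{Improvements occur only near ties.}
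Fix a unit vector $\ee$ with error $\delta=\err(\ee)>0$. Define
\[
B(\xx)=1-c_{\tp_\ee(\xx)}(\xx),\qquad b=SB,\qquad v(t)=F(t)^{m-1},\qquad\psi(x)=s(x)-v(t).
\]
The function $B$ is translation invariant, and $\E b=\delta$. We have $\psi=S(c_1-\ind[\tp_\ee=1])$ and $|c_1-\ind[\tp_\ee=1]|\le B$, so $|\psi|\le b$. From now on, $J_i$ denotes the event of Lemma~\ref{lem:score} with $u=F(t)$ and $r=b$.

The score could conceivably improve on $\ee$ by moving a few alternatives a long way in the ranking. To rule this out, we show that the errors of such alternatives would spread to a much larger set of neighbors. Call a vector $w$ \emph{admissible} at $x=(t,y)$ if $|w|\le1$ and $(w\cdot\ee)\,t\le0$.

\begin{lemma}\label{lem:expand}
For every $K\ge1$ there is $\alpha=\alpha(K,\kappa)>0$ with the following property. If $D(A)\le\alpha$, and $A'$ contains $x+w$ whenever $x\in A$ and $w$ is admissible at $x$, then $D(A')\ge K\cdot D(A)$.
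\end{lemma}

\begin{proof}
Let $A_t$ be the slice of $A$ at $t$, and let $a(t)=D_t(A_t)$. Choose $\gamma\in(0,1)$ such that $\Phi(\Phi^{-1}(a)+1)\ge2Ka$ for all $a\le\gamma$. Let $A^{(1)}$ be the part of $A$ in slices with $a(t)\le\gamma$. Lemma~\ref{lem:facts}(a), applied within each slice, gives $D(A')\ge2K\cdot D(A^{(1)})$.

If $a(t)>\gamma$ and $|t'-t|\le1$, then Lemma~\ref{lem:facts}(d) and Cauchy--Schwarz give
\[
D_{t'}(A_t)\ge e^{-2\kappa^2}a(t)^2\ge\gamma'a(t),\qquad\text{where }\gamma'=e^{-2\kappa^2}\gamma.
\]
Choose $R\ge1$ with $\gamma'e^{R-1}\ge2K$, and let $A^{(2)}$ be the part of $A$ in slices with $a(t)>\gamma$ and $|t|>R$. Move each of these slices one unit towards $t=0$. The move is admissible and injective, and it multiplies $p(t)$ by at least $e^{R-1}$. Hence $D(A')\ge2K\cdot D(A^{(2)})$.

If $A=A^{(1)}\cup A^{(2)}$, we are done. Otherwise some slice has $a(t)>\gamma$ and $|t|\le R$. Then $A'$ contains $I\times A_t$ for an interval $I\subseteq[-R-1,R+1]$ of length $1$. So $D(A')\ge\gamma\gamma'(2\pi)^{-1/2}e^{-\kappa(R+1)^2/2}$, which is at least $K\alpha$ when $\alpha$ is small enough.
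\end{proof}

\begin{lemma}\label{lem:ui}
For every $\eta>0$ there is $M=M(\eta,\kappa,m)$ such that
\[
\E\big[B(\XX)\,\ind_{J_1}\,\ind[b(X_1)>M\delta]\big]\le2\eta\delta.
\]
\end{lemma}

\begin{proof}
Let $b_0(x)=\E[B\ind_{J_1}\mid X_1=x]\le b(x)$. Call $x$ \emph{concentrated} if $b_0(x)\ge\eta b(x)>0$. Points that are not concentrated contribute at most $\eta\delta$. We claim that there is $\rho=\rho(\eta,\kappa,m)>0$ such that
\begin{equation}\label{eq:harnack}
b(x+w)\ge\rho\,b(x)\qquad\text{whenever $x$ is concentrated and $w$ is admissible at $x$.}
\end{equation}

By Lemma~\ref{lem:facts}(d), we can fix $\lambda_0=\lambda_0(\kappa,m)>0$ with $2\lambda_0<\min\{v(1)-v(0),\,v(0)-v(-1)\}$. Applying \eqref{eq:shift} at $x+w$ with the shift $-w$, and then Cauchy--Schwarz and Lemma~\ref{lem:facts}(c), gives $b(x)^2\le e^{m\kappa}b(x+w)$. This proves \eqref{eq:harnack} when $b(x)>\lambda_0$.

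Now suppose that $b(x)\le\lambda_0$, and condition on $X_1=x=(t,y)$. Let $\nu$ be the law of $\XX'$ reweighted by $B\ind_{J_1}/b_0(x)$. Since $P(J_1)\le4b(x)\le4b_0(x)/\eta$, we have $\nu\le(4/\eta)P(\cdot\mid J_1)$. Also, $\log\Lambda_w\ge-w\cdot\nabla V-\kappa/2$. By \eqref{eq:shift} and Jensen's inequality,
\begin{align*}
b(x+w)&\ge b_0(x)\,\E_\nu\prod_{j\ge2}\Lambda_w(X_j)\\
&\ge\eta\,b(x)\exp\Big(-\frac{m\kappa}2-\frac4\eta\sum_{j\ge2}\E\big[(w\cdot\nabla V(X_j))_+\mid J_1\big]\Big).
\end{align*}
The event $J_1$ depends only on $T=\max_{j\ge2}t_j$. Writing $w_1=w\cdot\ee$, Lemma~\ref{lem:facts}(d,e) gives
\[
\E\big[(w\cdot\nabla V(X_j))_+\mid t_2,\dots,t_m\big]\le\kappa(w_1t_j)_++\kappa.
\]
If $w_1>0$, then $t\le0$ by admissibility, so $J_1$ forces $T\le1$ and $(w_1t_j)_+\le1$. If $w_1<0$, then $t\ge0$, so $J_1$ forces $T\ge-1$. Given $T$ and the index that attains it, $t_j$ either equals $T$ or has density $p$ conditioned on $(-\infty,T)$. Hence $\E[(w_1t_j)_+\mid T]\le1+\E|t_j|/F(-1)\le C$. In all cases the exponent is bounded in terms of $\eta$, $\kappa$, and $m$, which proves \eqref{eq:harnack}.

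Let $K=\max\{1,1/(\rho\eta)\}$ and $M=1/\alpha(K,\kappa)$. Let $A_\lambda$ be the set of concentrated points with $b>\lambda$. For $\lambda\ge M\delta$, Markov's inequality gives $D(A_\lambda)\le1/M$. So Lemma~\ref{lem:expand} and \eqref{eq:harnack} give $D(A_\lambda)\le D(b>\rho\lambda)/K$. Therefore the concentrated points contribute at most
\[
\E[b\,\ind_{A_{M\delta}}]=\int_0^\infty D\big(A_{\max(\lambda,M\delta)}\big)\,d\lambda\le\frac1K\int_0^\infty D(b>\rho\lambda)\,d\lambda=\frac{\delta}{\rho K}\le\eta\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:near}
Suppose that $\delta\to0$ and $\err(s)=o(\delta)$. Then
\[
\lim_{L\to\infty}\limsup\ \delta^{-1}P(\tp_s\ne\tp_\ee,\ \gap>L\delta)=0.
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$, take $M$ from Lemma~\ref{lem:ui}, and choose $R$ such that $4M\cdot P(|t_1|>R)\le\eta$ in every instance. By Lemma~\ref{lem:score} and symmetry, it suffices to bound the probability that the event occurs together with $J_1$. There are three cases.

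First, suppose that $b(X_1)>M\delta$. When $\tp_s\ne\tp_\ee$, we have $1\le(1-c_{\tp_s})+B$. So this case has probability at most $\err(s)+2\eta\delta$.

Second, suppose that $b(X_1)\le M\delta$ and $|t_1|>R$. Since $P(J_1\mid X_1)\le4b(X_1)$, this case has probability at most $\eta\delta$.

Third, suppose that $b(X_1)\le M\delta$ and $|t_1|\le R$. With $T=\max_{j\ge2}t_j$, we have $|t_1-T|\ge\gap>L\delta$. Once $L\delta\le1$, this implies $|v(t_1)-v(T)|\ge L\delta\min_{|t|\le R+1}v'(t)$. The minimum is bounded below uniformly, by Lemma~\ref{lem:facts}(d). For large $L$ the right-hand side therefore exceeds $2M\delta$, and $J_1$ cannot occur.
\end{proof}

\medskip\noindent\textbf{Near ties, improvements are linear.}
On nearly tied menus, the score acts as a small additive correction to $\ee$. Translation invariance makes this correction an approximate solution of a Cauchy equation, to which the next lemma applies.

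\begin{lemma}\label{lem:cauchy}
Consider a sequence of $\kappa$-regular distributions, real functions $\theta$ of one alternative, and real translation-invariant functions $\varphi$ of $m$ alternatives. Suppose that $\Theta=\theta(X_1)-\theta(X_2)$ is tight and that $\Theta=\varphi(\XX)+o_P(1)$. Then there is a bounded sequence of vectors $w$ such that $\Theta=w\cdot(X_1-X_2)+o_P(1)$.
\end{lemma}

\begin{proof}
After subtracting a median, $\theta(X)$ is tight. For a fixed $\tau>0$, let $z=e^{\ii\tau\theta}$ and $\chi=\E z$. Let $\eta(\tau)$ be the supremum of $\|z-1\|_2$ along the sequence. By tightness, $\eta(\tau)\to0$ as $\tau\to0$. Take $\tau$ so small that $\eta(\tau)\le1/2$, and hence $|\chi|\ge1/2$.

Put $g=S(e^{\ii\tau\varphi})/\bar\chi$, so that $|g|\le2$. We have $e^{\ii\tau\varphi(\XX)}=z(X_1)\bar z(X_2)+o(1)$ in $L^2$. By \eqref{eq:grad} and \eqref{eq:bessel},
\[
g=z+o(1),\qquad\nabla g=za+o(1)\qquad\text{in }L^2,\qquad\text{where }a=-\E[(\bar z-1)\nabla V]/\bar\chi.
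\]
The complex vector $a$ satisfies $|a|\le2\sqrt\kappa\,\eta(\tau)$. Its real part vanishes in the limit, since Lemma~\ref{lem:facts}(b) gives
\[
2\,\mathrm{Re}\,a+o(1)=\E\nabla|g|^2=\E\big[(|g|^2-1)\nabla V\big]=o(1).
\]
Let $\omega=\mathrm{Im}\,a$. Then the gradient of $g(x)e^{-\ii\omega\cdot x}$ tends to zero in $L^2$. By the Poincar\'e inequality, so does the variance of this function. Comparing its values at $X_1$ and $X_2$ shows that
\[
\tau\Theta-\omega\cdot(X_1-X_2)
\]
is within $o_P(1)$ of a multiple of $2\pi$.

Now $\Theta$ is tight, and $\omega\cdot(X_1-X_2)$ has second moment at most $8\kappa\,\eta(\tau)^2$. So the displayed quantity has absolute value less than $\pi$, except with a probability that tends to zero with $\tau$, uniformly along the sequence. Outside this exceptional event the nearest multiple of $2\pi$ is zero, and so $\Theta=(\omega/\tau)\cdot(X_1-X_2)+o_P(1)$ there.

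Letting $\tau$ tend to zero sufficiently slowly along the sequence, we obtain vectors $w=\omega/\tau$ with $\Theta=w\cdot(X_1-X_2)+o_P(1)$. They are bounded, because $w\cdot(X_1-X_2)$ is tight and, for $w\neq0$, has density at most $\sqrt\kappa/|w|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that no constant works for some $\kappa$ and $m$. Then there is a sequence of instances with $\delta=\LIN>0$ and $\OPT=o(\delta)$. In particular, $\OPT\to0$. By Lemma~\ref{lem:global} we may assume that $\delta\to0$, and by Lemma~\ref{lem:score} we have $\err(s)=o(\delta)$. Let $\ee$ be a unit vector with $\err(\ee)=\delta$. We will find a linear summary with error $o(\delta)$, which is a contradiction.

\emph{Magnifying the ties.} Let $\mathcal T$ be the set of tuples $\xx$ with $t_1=t_2>t_j$ for all $j\ge3$, and write $t$ for the common top value. Let $Q$ be the probability measure on $\mathcal T$ with density $Z^{-1}\prod_je^{-V(x_j)}$ in the coordinates $t,t_3,\dots,t_m,y_1,\dots,y_m$. Here $Z=\int p^2F^{m-2}$ lies between $1/C$ and $C$. Since $p$ is bounded, the law of each $x_j$ under $Q$ has density at most $C$ with respect to $D$.

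For $\xx\in\mathcal T$ and $\xi\in\R$, let $\xx^\xi$ be obtained by replacing $x_1$ with $x_1+\delta\xi\ee$. For a fixed bounded interval $I$, let $\mathcal T_I=\{\xx^\xi:\xx\in\mathcal T,\ \xi\in I\}$. For any functions $g$ with values in $[0,1]$, a change of variables gives
\begin{equation}\label{eq:wall}
\E[g(\XX)\ind_{\mathcal T_I}(\XX)]=\delta Z\int_I\E_Q\big[g(\xx^\xi)\Lambda_{\delta\xi\ee}(x_1)\big]\,d\xi=\delta Z\int_I\E_Q\,g(\xx^\xi)\,d\xi+o(\delta).
\end{equation}
The last step uses Lemma~\ref{lem:facts}(c).

Define $\theta(x)=\psi(x)/(\delta v'(t))$ and $\Theta=\theta(x_1)-\theta(x_2)$. Under $Q$, the variables $t$ and $b(x_j)/\delta$ are tight, and hence so is $\Theta$. Fix $L$, and draw $\xi$ uniformly from $[-L,L]$, independently of $\xx\sim Q$. By \eqref{eq:shift}, Cauchy--Schwarz, and Lemma~\ref{lem:facts}(c),
\[
|\psi(x_1+\delta\xi\ee)-\psi(x_1)|\le\sqrt{b(x_1)}\,\big(e^{m\kappa\delta^2L^2}-1\big)^{1/2}=\delta\cdot o_P(1).
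\]
On compact intervals, $v''$ is uniformly bounded and $v'$ is uniformly bounded away from zero. Therefore
\[
s(x_1+\delta\xi\ee)-s(x_2)=\delta v'(t)\big(\xi+\Theta+o_P(1)\big).
\]
For $j\ge3$, we have $s(x_2)-s(x_j)=v(t)-v(t_j)+o_P(1)$. This is positive with probability tending to one, because $t-t_j>0$ has a uniformly bounded density. The density of $\xi+\Theta$ is also bounded. So, with probability tending to one,
\begin{equation}\label{eq:tops}
\tp_s(\xx^\xi)=1\ \text{ if }\ \xi+\Theta>0,\qquad\tp_s(\xx^\xi)=2\ \text{ otherwise.}
\end{equation}

\emph{The correction is translation invariant.} Apply \eqref{eq:wall} to $g=1-c_{\tp_s}$, whose expectation is $o(\delta)$. Together with \eqref{eq:tops}, this gives
\[
\int_{-L}^L\E_Q\big|c_1(\xx^\xi)-\ind[\xi+\Theta>0]\big|\,d\xi\to0.
\]
Hence $\varphi_L(\xx)=\int_{-L}^Lc_1(\xx^\xi)\,d\xi-L$ differs by $o_P(1)$ from $\Theta$ truncated to $[-L,L]$. Each $\varphi_L$ is translation invariant on $\mathcal T$. Since $\Theta$ is tight, letting $L$ grow sufficiently slowly along the sequence gives translation-invariant functions $\varphi$ with $\Theta=\varphi+o_P(1)$ under $Q$.

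\emph{The correction is linear.} Use the coordinates $t$, $\zeta=(t-t_j)_{j\ge3}$, and $\yy=(y_1,\dots,y_m)$ on $\mathcal T$. Then $\Theta=\Theta(t,\yy)$ does not depend on $\zeta$. By invariance, $\varphi=\varphi(\zeta,\yy)$ does not depend on $t$, and is unchanged by a common translation of the $y_j$. Let $\widetilde Q$ be the product measure under which $t$ is standard normal, each $\zeta_j$ is standard exponential, and each $y_j$ has law $D_0$. By Lemma~\ref{lem:transfer}, $\Theta$ is tight and equals $\varphi+o_P(1)$ under $\widetilde Q$ as well.

By Fubini's theorem, we can choose in each instance first a value $\zeta^*$ and then a value $t^*$ such that, under $\widetilde Q$,
\[
\Theta(t,\yy)=\varphi(\zeta^*,\yy)+o_P(1),\qquad\Theta(t^*,\yy)=\varphi(\zeta^*,\yy)+o_P(1).
\]
In particular, $\Theta(t^*,\yy)=\theta(t^*,y_1)-\theta(t^*,y_2)$ is tight. Lemma~\ref{lem:cauchy}, applied to $D_0$, now gives bounded vectors $w\in\ee^\perp$ with
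\begin{equation}\label{eq:lin}
\Theta(t,\yy)=w\cdot(y_1-y_2)+o_P(1).
\end{equation}
This holds under $\widetilde Q$, and therefore under $Q$. (When $d=1$, we simply have $\Theta=0$ and $w=0$.)

\emph{A better linear summary.} Let $\beta=\ee+\delta w$. On $\xx^\xi$, its values at the first two alternatives differ by $\delta(\xi+w\cdot(y_1-y_2))$. For $j\ge3$, we have $\beta\cdot(x_2-x_j)=t-t_j+o_P(1)$. By \eqref{eq:tops} and \eqref{eq:lin}, $\tp_\beta(\xx^\xi)=\tp_s(\xx^\xi)$ with probability tending to one. Almost every menu with $\gap\le L\delta$ is a reordering of a menu in $\mathcal T_{[0,L]}$. So \eqref{eq:wall} gives, for every fixed $L$,
\[
P(\tp_\beta\ne\tp_s,\ \gap\le L\delta)=o(\delta).
\]
On the remaining menus, if $\beta$ and $s$ disagree, then one of them disagrees with $\ee$. By Lemma~\ref{lem:facts}(f),
\[
P(\tp_\beta\ne\tp_s,\ \gap>L\delta)\le\frac{C|w|^2\delta}{L}+P(\tp_s\ne\tp_\ee,\ \gap>L\delta).
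\]
Divide by $\delta$, take the upper limit along the sequence, and let $L\to\infty$. By Lemma~\ref{lem:near}, $P(\tp_\beta\ne\tp_s)=o(\delta)$. Thus $\err(\beta)\le\err(s)+o(\delta)=o(\delta)$, contradicting $\LIN=\delta$.
\end{proof}

It remains to relate the linear summary to the voters.

\begin{lemma}\label{lem:cone}
Let $D$ be $\kappa$-regular, and let $\mathcal K$ be a closed convex cone. Let $c$ be a decision rule such that $c_1$ does not decrease when $x_1$ is replaced by $x_1+a$, whenever $a\cdot k\ge0$ for all $k\in\mathcal K$. Then every unit vector $\ee$ is within distance $C\cdot\err(\ee)$ of $\mathcal K$.
\end{lemma}

\begin{proof}
Let $\beta$ be the projection of $\ee$ onto $\mathcal K$, and suppose that $r=|\beta-\ee|>0$. Note that $r\le1$. The unit vector $a=(\beta-\ee)/r$ satisfies $a\cdot k\ge0$ on $\mathcal K$, and $a\cdot\ee=-r$. Let $\XX^+=(X_1+a,\XX')$, and let $\mathcal E$ be the event that $|t_1|\le1$ and $t_1-r<\max_{j\ge2}t_j<t_1$. By Lemma~\ref{lem:facts}(d), $P(\mathcal E)\ge r/C$.

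On $\mathcal E$, the summary $\ee$ selects the first alternative from $\XX$ but not from $\XX^+$. Hence $B(\XX)+B(\XX^+)\ge1-c_1(\XX)+c_1(\XX^+)\ge1$. Both $\E B(\XX)$ and $\E[\Lambda_a(X_1)B(\XX^+)]$ equal $\err(\ee)$, so
\[
2\,\err(\ee)\ge\E\big[\ind_{\mathcal E}\min\{1,\Lambda_a(X_1)\}\big]\ge\E\big[\ind_{\mathcal E}\,e^{-|a\cdot\nabla V(X_1)|-\kappa/2}\big]\ge e^{-5\kappa/2}P(\mathcal E).
\]
The last step uses Jensen's inequality given $t_1,\dots,t_m$, and Lemma~\ref{lem:facts}(e).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vote is translation invariant, so Theorem~\ref{thm:general} gives a unit vector $\ee$ with $\err(\ee)\le C\cdot\OPT$. Suppose that the SCC is monotonic, and let $\mathcal K$ be the cone generated by $\beta_1,\dots,\beta_N$. If $a\cdot\beta_i\ge0$ for all $i$, then replacing $x_1$ by $x_1+a$, with the same noise and tie-breaking, pushes that alternative upwards in every ranking. So $c_1$ does not decrease, and Lemma~\ref{lem:cone} applies.

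By Lemma~\ref{lem:facts}(f), the projection $\beta$ of $\ee$ onto $\mathcal K$ has error at most $C\cdot\OPT$. If $\beta\ne0$, rescale it to a convex combination of the $\beta_i$. If $\beta=0$, then its error is $1$, so $\OPT\ge1/C$ and any nonzero $\beta_i$ will do.
\end{proof}

\subsection{Stability}

A mixture of models need not decide according to a fixed ranking, so Theorem~\ref{thm:main} does not directly limit its accuracy. We now allow the summary to be an arbitrary decision rule $g$, with no invariance assumed. Its error is $\dist(c,g)=\frac12\E\sum_i|c_i(\XX)-g_i(\XX)|$.

\begin{definition}
Draw $2m-1$ alternatives independently from $D$, and let $g$ choose one. Delete $m-1$ of the others uniformly at random, and let $g$ choose again, with fresh randomness. The \emph{instability} $\inst(g)$ is the probability that the two choices differ.
\end{definition}

\begin{theorem}\label{thm:stab}
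Let $D$ be $\kappa$-regular, and let $c$ be a translation-invariant decision rule. Then every decision rule $g$ satisfies
\[
\LIN\le C(\kappa,m)\Big(\dist(c,g)+\sqrt{\inst(g)}\Big).
\]
In particular, $\LIN\le C(\kappa,m)\sqrt{\inst(c)}$.
\end{theorem}

Thus a summary with error below $\LIN/(2C)$ must have instability at least $(\LIN/(2C))^2$. For the proof, we show that a nearly stable rule is close to a ranking.

\begin{lemma}\label{lem:inst}
For every decision rule $g$ there is a uniform $u$ such that $\E[1-g_{\tp_u}(\XX)]\le3\sqrt{m\cdot\inst(g)}$.
\end{lemma}

\begin{proof}
Let $\sigma=\inst(g)$ and $h(x)=\E g_1(x,\XX')$. Let $u$ be a uniform refinement of $h$, and let $v=u^{m-1}$. Consider the random menu $\mathbf A=(X_1,\dots,X_{2m-1})$ and its submenus $\XX$ and $\mathbf Y=(X_1,X_{m+1},\dots,X_{2m-1})$. Then
\[
\E h^2=\E[g_1(\XX)g_1(\mathbf Y)]\ge\E\big[g_1(\mathbf A)\big(g_1(\XX)+g_1(\mathbf Y)-1\big)\big]=\frac{1-2\sigma}{2m-1}.
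\]
On the other hand,
\[
m\,\E h^2=\E\sum_{i\le m}g_i(\XX)h(X_i)\le\E\,h(X_{\tp_u})=m\,\E[hv]=\E\sum_{i\le m}g_i(\XX)v(X_i).
\]
Since $\E\max_{i\le m}v(X_i)=m/(2m-1)$, the value of $v$ at the alternative chosen by $g$ falls short of the maximum by at most $2\sigma$ in expectation. The two largest values of $v$ are within $\eta$ of each other with probability at most $m\eta$, because $\max_{j\ne i}v(X_j)$ is uniform and independent of $X_i$. By Markov's inequality, $g$ misses $\tp_u$ with probability at most $m\eta+2\sigma/\eta$. Optimizing over $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
By Lemma~\ref{lem:inst} and the triangle inequality, $\OPT\le\dist(c,g)+3\sqrt{m\cdot\inst(g)}$. Now apply Theorem~\ref{thm:general}.
\end{proof}

For pairwise decisions, the theorem identifies Condorcet's paradox as the only obstacle to a linear summary.

\begin{corollary}\label{cor:cyc}
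Let $m=2$, let $D$ be $\kappa$-regular, and let $c$ be the majority vote of linear voters, where ties have probability zero. Let $\cyc$ be the probability that three random alternatives form a majority cycle. Then $\cyc/3\le\LIN\le C(\kappa)\sqrt{\cyc}$.
\end{corollary}

\begin{proof}
Every ranking errs on at least one of the three pairs in a cycle, which gives the lower bound. For the upper bound, apply Theorem~\ref{thm:stab} to the Copeland vote, whose instability is at most $\cyc$.
\end{proof}

\begin{example}
The square root cannot be improved when $m=2$. Let $D$ be the standard Gaussian on $\R^3$. Take three noiseless voters $\ee+\eta\omega_i$, where the $\omega_i\in\ee^\perp$ are unit vectors at angles of $120^\circ$, and let $\eta\to0$. A majority prefers $(t,y)$ to $(t',y')$ when $t-t'+\eta\,\mathrm{med}_i\,\omega_i\cdot(y-y')>0$. A cycle requires all three $t$-coordinates to lie within $2\eta\max_{j,k}|y_j-y_k|$ of each other, so $\cyc=O(\eta^2)$.

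The median is almost surely nonzero, so both $\ee$ and $-\ee$ have error $\Omega(\eta)$. If a unit vector $\beta$ is optimal, then so is its rotation by $120^\circ$ about $\ee$. These two vectors disagree with probability at most $2\,\LIN$, so the angle between them is at most $2\pi\,\LIN$. Hence $\beta$ is within $O(\LIN)$ of $\ee$ or $-\ee$, and Lemma~\ref{lem:facts}(f) gives $\LIN=\Omega(\eta)$.
\end{example}

Finally, read the coordinates of an alternative as the utilities of $d$ individuals. Translation invariance then says that the zero point of each person's utility is irrelevant. We obtain a quantitative form of the classical characterization of utilitarianism~\cite{Mil,DG}, with no dependence on the number of individuals.

\begin{corollary}
Let the coordinates of $X$ be i.i.d.\ draws from a $\kappa$-regular distribution on $\R$. Let $c$ be a translation-invariant decision rule that is unchanged when the individuals are permuted. Suppose that raising the coordinates of an alternative never lowers its probability of being chosen. Then $c$ selects the alternative with the largest total utility, except with probability $C(\kappa,m)\sqrt{\inst(c)}$.
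\end{corollary}

\begin{proof}
After a common rescaling, $D$ is $\kappa$-regular in the given coordinates. Write $r=\sqrt{\inst(c)}$. Theorem~\ref{thm:stab}, Lemma~\ref{lem:cone}, and Lemma~\ref{lem:facts}(f) give a unit vector $\beta$ with nonnegative entries and error at most $Cr$. Every coordinate permutation $\beta'$ of $\beta$ has the same error, so $P(\tp_\beta\ne\tp_{\beta'})\le Cr$.

Apply Lemma~\ref{lem:cone} to the rule that maximizes $\beta'$, and to the ray through $\beta'$. Since $|\beta-\beta'|$ is at most twice the distance from $\beta$ to that ray, $|\beta-\beta'|\le Cr$. The average of all the $\beta'$ is therefore a positive multiple of $(1,\dots,1)$ within distance $Cr$ of $\beta$. Lemma~\ref{lem:facts}(f) finishes the proof.
\end{proof}

\section{Computing a Summary}\label{sec:alg}

The weights in Theorem~\ref{thm:main} cannot always be equal. For $d=1$ and noiseless voters with parameters $1$, $1$, and $-3$, the majority vote is exactly linear, yet the mean parameter contradicts it on every pair. A simple remedy is to average over winners instead of voters. The procedure runs offline, uses the vote as a black box, and requires knowledge of $D$.

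\medskip\noindent\textbf{Summarization.} Draw $\ell$ independent menus of size $m$, run the vote on each, and let $x^*_1,\dots,x^*_\ell$ be the winners. Output
\[
\hat\beta=\frac1\ell\sum_{k=1}^\ell\nabla V(x^*_k).
\]
This formula can be evaluated in any affine coordinates. For $D=\mathcal N(\mu,\Sigma)$, it is $\Sigma^{-1}$ times the difference between the average winner and $\mu$.

\medskip\noindent\textbf{Aggregation.} At runtime, select an alternative that maximizes $\hat\beta\cdot x$. This is the runtime step of~\cite{NGAD}, so it is equally fast and remains stable.

\begin{proposition}
If $D$ is $\kappa$-regular and $c$ is translation invariant, then
\[
\E\,\err(\hat\beta)\le C(\kappa,m)\Big(\OPT\sqrt{\log(3/\OPT)}+\sqrt{d/\ell}\Big),
\]
where the first term is zero if $\OPT=0$.
\end{proposition}

\begin{proof}
Let $\ee$ be a unit vector with error $\delta=\LIN$, and define $B$ and $v(t)$ as in Section~\ref{sec:summ}. By Lemma~\ref{lem:facts}(b,d),
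\[
\E\nabla V(X_{\tp_\ee})=m\,\E[v(t)\nabla V(X)]=\lambda\ee,\qquad\text{where }\lambda=m\,\E v'(t)\ge1/C.
\]
For a unit vector $a$, the function $a\cdot\nabla V$ is centered and $\kappa$-Lipschitz, so it has Gaussian tails by Lemma~\ref{lem:facts}(a). Splitting at the level $C\sqrt{\log(3/\delta)}$ gives
\[
|a\cdot(\E\hat\beta-\lambda\ee)|\le\sum_i\E\big[B(\XX)\,|a\cdot\nabla V(X_i)|\big]\le C\delta\sqrt{\log(3/\delta)}.
\]
Also, $\E|\hat\beta-\E\hat\beta|^2\le m\,\E|\nabla V|^2/\ell\le m\kappa d/\ell$. Apply Lemma~\ref{lem:facts}(f) to $\hat\beta/\lambda$, and use $\OPT\le\delta\le C\cdot\OPT$.
\end{proof}

\section{Discussion}\label{sec:disc}

The single linear summary was introduced for speed. For linear voters facing regular random dilemmas of a fixed size, our results show that stability leads to the same design: any stable summary can be replaced by a linear one at the cost of a constant factor in error. When the best linear summary is far from the vote, the vote is itself unstable, and the designer has to choose between following the electorate and deciding consistently.

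\subsection{Limitations}

First, the constant in Theorem~\ref{thm:general} comes from a proof by contradiction, and we have no numerical bound on it. Our guarantees are also averages over dilemmas, and they say nothing about any particular one.

Second, the constant must depend on $m$. Let $d=1$, let $D$ be standard Gaussian, and apply plurality to two PL voters with parameters $\pm1$ and unit scale. The vote share of $x$ is proportional to $\cosh(x-\tau)$, where $\tau=\frac12\log\big(\sum_je^{X_j}/\sum_je^{-X_j}\big)$. So the largest alternative wins if $\max_jX_j+\min_jX_j>2\tau$, and the smallest wins if the inequality is reversed. As $m\to\infty$, the variable $\sqrt m\,\tau$ is tight, while $\sqrt{2\log m}\,(\max_jX_j+\min_jX_j)$ converges to a logistic distribution. Hence the error of $u(x)=|x|$ tends to zero. By symmetry, however, $\LIN=1/2$.

Third, some assumption on the distribution is necessary. Kraft, Pratt, and Seidenberg~\cite{KPS} give a strict ranking of $\{0,1\}^5$ in which each comparison depends only on the difference of the two points, but which no linear function induces. This ranking is the majority relation of noiseless linear voters, by a construction in the style of McGarvey~\cite{McG}. For each difference $z$ that it favors, add two voters $\pm\gamma+\eta z$, where $\gamma$ is orthogonal to no nonzero difference except $\pm z$, and $\eta>0$ is small. These two voters agree on $z$ and cancel on all other comparisons. For uniformly random pairs of distinct points, we get $\OPT=0<\LIN$. Our theorems do not cover discrete features, including those of the Moral Machine data used in~\cite{NGAD}.

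\subsection{Extensions}

Theorem~\ref{thm:general} tolerates two kinds of misspecification. If the density of $D$ is within a factor $L$ of a $\kappa$-regular density, then every error changes by a factor of at most $L^m$, so the theorem holds with constant $L^{2m}C$. If the vote is only within distance $\eta$ of a translation-invariant rule, then the triangle inequality gives $\LIN\le C(\OPT+\eta)$.

Two questions remain open. What is the best constant for pairs of Gaussian alternatives? And does a dimension-free bound hold for all log-concave distributions, such as the uniform distribution on a convex body? Our proof uses both curvature bounds, so the second question appears to need a new idea.

\appendix

\section{Proof of Lemma~\ref{lem:facts}}\label{app}

(a) These inequalities are classical for the standard Gaussian measure~\cite{Led}, and they are preserved by $1$-Lipschitz maps. By Caffarelli's theorem~\cite{Caf}, a distribution $e^{-V}$ with $\nabla^2V\succeq I$ is the image of the standard Gaussian under such a map.

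(b) The density has Gaussian decay and $\nabla V$ grows at most linearly, so we may integrate by parts. This gives $\E\nabla g=\E[g\nabla V]$, $\E\nabla V=0$, and $\E[\nabla V\nabla V^\intercal]=\E\nabla^2V\preceq\kappa I$. The bound on $\E[g\nabla V]$ follows from Cauchy--Schwarz in each direction. For complex $g$, treat the real and imaginary parts separately.

(c) The first claim is a change of variables. For the second, $V(x)-2V(x+w)\le-V(x+2w)+\kappa|w|^2$. Exponentiate and integrate.

(d) Differentiation gives $W'(t)=\E[\partial_tV\mid t]$ and $W''(t)=\E[\partial_t^2V\mid t]-\mathrm{Var}(\partial_tV\mid t)\le\kappa$. Marginals of log-concave functions are log-concave~\cite{Pre}, and applying this to $e^{-V+t^2/2}$ gives $W''\ge1$. Thus $p(0)e^{-\kappa t^2/2}\le p(t)\le p(0)e^{-t^2/2}$, and integrating bounds $p(0)$. The Hessian bounds pass to the slices. The function $g=\log(dD_t/dD_{t'})$ is $\kappa|t-t'|$-Lipschitz and has nonpositive mean under $D_{t'}$. So (a) gives $\E_{D_{t'}}e^{2g}\le e^{2\kappa^2(t-t')^2}$.

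(e) The conditional mean of $\partial_tV$ is $W'(t)$, and that of $\nabla_yV$ is zero by (b). The function $w\cdot\nabla V$ is $\kappa|w|$-Lipschitz, so the Poincar\'e inequality for $D_t$ bounds its variance.

(f) Let $a(x)=(\beta-\ee)\cdot(x-\E X)$, so that $\E a^2\le|\beta-\ee|^2$. If $\tp_\ee=i\ne\tp_\beta$, then some $j\ne i$ satisfies
\[
\gap\le t_i-t_j\le2\max\{|a(X_i)|,|a(X_j)|\}.
\]
So for $r\ge0$, the event $\{\tp_\beta\ne\tp_\ee,\ \gap>r\}$ implies that some ordered pair $k\ne l$ has $|t_k-t_l|\le2|a(X_k)|$ and $2|a(X_k)|>r$. Condition on $X_k$ and use $p\le\sqrt\kappa$. The probability is then at most $4m^2\sqrt\kappa\,\E\big[|a|\,\ind[2|a|>r]\big]$, which gives both bounds. \qed

\end{document}
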